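# Cached Noise Attains the Trusted-Curator Rate in Federated Primal-dual Learning with Public Client Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the federated primal-dual algorithm FedSPD-DP of Li, Wang, Chang and Chi, only $K$ of the $N$ clients upload in each round, but the server averages the latest noisy uploads of all $N$. Each noise vector therefore stays in the average for many rounds. We ask how private these averages are against an observer who knows which clients took part. For every participation schedule, we show that the privacy loss is the energy of a current in an electrical network whose nodes are the rounds and whose resistors are the uploads. Under uniform sampling with any $K\ge2$, rapid changes in a client's uploads are hidden among $K$ clients, whereas slow changes are hidden among all $N$. We then show that the primal-dual method, with exact local updates and a damped server, attains excess risk $\mathcal O(\sqrt d/(N\mu))$ for convex non-smooth losses in dimension $d$ under client-level $\mu$-Gaussian differential privacy. This is the optimal rate of a trusted curator. It holds with secure sums over pairs, a public schedule, and half of the clients colluding with the server. In contrast, every protocol that protects each sum with fresh Gaussian noise has risk $\Omega(\sqrt d/(\sqrt{NK}\mu))$ when $18K\mu^2\le d\le NK\mu^2$.

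## I. Introduction

Federated learning (FL) trains a model through repeated exchanges between $N$ clients and a parameter server (PS). The exchanged messages can expose local data, so they are usually perturbed to ensure differential privacy (DP). The resulting loss of accuracy depends on whom the clients trust. For convex Lipschitz losses, a trusted curator achieves an error proportional to $1/N$ [3]. If the PS is untrusted and sees every message, the error is proportional to $1/\sqrt N$ [4].

Secure aggregation [2] closes this gap when all clients take part in every round, because the PS then sees only a sum. Partial client participation (PCP) reopens it for two reasons: $(i)$ small cohorts: a sum over $K$ clients hides each of them behind only $K$ noise vectors; $(ii)$ visible sampling: amplification by sampling needs a secret sample, whereas the PS normally knows whom it contacts.

FedSPD-DP [1] handles PCP with a cache. The last noisy upload of an inactive client remains in the global average until that client returns. The cache was introduced to deal with stragglers, and the privacy analysis in [1] treats each upload separately. However, the PS needs only the average of the cache, and it can maintain this average through one secure sum per round. We therefore ask: *what does the sequence of cached averages reveal about one client when the schedule is public?*

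Counting noise terms does not settle the question. Each average contains $N$ noise vectors, but only $K$ of them are new. We show that the answer depends on how quickly the client's uploads change.

### A. Related works

The works [4], [5] obtain optimal rates when the PS sees individual messages. The work [6] combines secure aggregation with noise drawn afresh in each round. The work [7] amplifies the privacy of the alternating direction method of multipliers (ADMM) by hidden sampling, and [8] treats observable participant counts while identities stay hidden. The work [9] shows that noiseless sums over known cohorts allow slowly changing local models to be reconstructed. The protocols of [10], [11] correlate noise across rounds by passing secret state between cohorts cryptographically.

The closest ideas concern masks that cancel. The works [12], [13] use noise shared by pairs of clients, and their guarantees depend on the graph of shared secrets. In [14], parties add noise and remove it in later gossip steps to compute one average with nearly central accuracy. In [15], a returning client cancels its previous noise, but its messages are protected individually. The use of cancelling masks is thus not ours, and one could repeat a masked averaging protocol while the model is held fixed. To our knowledge, these works do not determine the privacy of a running cache, in which the signals move adaptively and the noise is never fully removed. Table I compares the trust models.

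**TABLE I.** Privacy cost for convex Lipschitz losses under client-level DP

| Method | The PS sees | Schedule | Order of excess risk |
|---|---|---|---|
| Trusted curator [3] | raw data | not needed | $\sqrt d/(N\mu)$ |
| Local noise [4], [5] | every upload | public | $\sqrt d/(\sqrt N\mu)$ |
| Fresh Gaussian noise, as in [6] | sums of $K$ uploads | public | at least $\sqrt d/(\sqrt{NK}\mu)$ (Theorem 5) |
| This work | sums of $K\ge2$ uploads | public | $\sqrt d/(N\mu)$ |

### B. Contributions

- We give an exact privacy formula for cached aggregation, valid for every schedule and every set of colluding clients (Theorem 1). It covers FedSPD-DP itself.
- We bound this formula from both sides under uniform sampling (Theorem 2). Slowly changing uploads gain a factor $K/N$ without any secrecy of the sample.
- We prove that a cached primal-dual algorithm attains the trusted-curator rate for non-smooth losses (Theorems 3 and 4), and that fresh Gaussian noise loses a factor $\sqrt{N/K}$ (Theorem 5).

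**Synopsis:** Section II states the model. Section III presents the algorithm and the privacy analysis. Section IV studies convergence, Section V gives lower bounds, and Section VI concludes. Proofs are in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $[N]=\{1,\dots,N\}$, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. A *path* is a sequence $g=(g_1,\dots,g_T)$ in $\mathbb R^d$, with $g_t=0$ for $t\le0$. We write $\dot g_t=g_t-g_{t-1}$ and $\|g\|^2=\sum_{t=1}^T\|g_t\|^2$. The symbols $c_0,c_1,c_2$ denote absolute constants.

## II. Problem Statement and Preliminaries

### A. Federated Learning

The dataset of client $i$ determines a loss $F_i$, including any regularizer. The goal is to solve
$$F^\star=\min_{x\in\mathcal X}F(x),\qquad F(x)=\frac1N\sum_{i=1}^NF_i(x).$$

**Assumption 1.** Each $F_i:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz. The set $\mathcal X$ is closed and convex, with diameter at most $D$.

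**Assumption 2.** The cohorts $\mathcal S_1,\dots,\mathcal S_T$ are independent uniform $K$-subsets of $[N]$, with $K\ge2$. We write $p=K/N$.

### B. Cached Aggregation

The initial cache entries $\tilde y_i^0=y_i^0$ are public. In round $t$, each client $i\in\mathcal S_t$ computes $y_i^t$ from its data and the broadcasts it has received. It then sets
$$\tilde y_i^t=y_i^t+\xi_i^t,\qquad \xi_i^t\sim\mathcal N(0,\sigma^2I_d),\tag{1}$$
with independent noise. Inactive clients keep $y_i$ and $\xi_i$ unchanged. An ideal secure aggregator gives the PS only
$$\sum_{i\in\mathcal S_t}(\tilde y_i^t-\tilde y_i^{t-1}).\tag{2}$$
Knowing these sums is equivalent to knowing all the averages $\tilde y^t=\frac1N\sum_i\tilde y_i^t$.

### C. Differential Privacy

A set $\mathcal H\subseteq[N]$ of honest clients is fixed before the schedule is drawn. The *view* consists of the schedule, the sums (2), and everything known to the clients outside $\mathcal H$. The PS may choose its broadcasts as any function of its past view. Any further randomness, such as mini-batch indices, is treated as public and fixed. Two inputs are *neighbors* if they differ in the whole dataset of one honest client.

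**Definition 1** ($\mu$-GDP [20]). A protocol satisfies $\mu$-Gaussian DP if, for all neighbors, testing between the two views is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$, at every significance level.

This implies $(\epsilon,\delta)$-DP with $\epsilon=\mu^2/2+\mu\sqrt{2\ln(1/\delta)}$. It also bounds the Kullback–Leibler (KL) divergence between the views by $\mu^2/2$.

## III. Cached Primal-dual Algorithm with DP

### A. Proposed Algorithm

Algorithm 1 keeps the dual update, the upload and the cache of [1], but solves each local subproblem exactly. The PS uses a proximal term of weight $\tau>0$, a device taken from asynchronous ADMM [19].

**Algorithm 1: Cached primal-dual method with DP**

1. Choose a public $x_0^0\in\mathcal X$. Set $x_i^0=\tilde y_i^0=x_0^0$ and $\lambda_i^0=0$ for all $i$.
2. For $t=1,\dots,T$:
   - The PS broadcasts $x_0^t=\Pi_{\mathcal X}\big[(\tilde y^{t-1}+\tau x_0^{t-1})/(1+\tau)\big]$.
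   - Each $i\in\mathcal S_t$ computes
$$x_i^t=\arg\min_x\Big\{F_i(x)-\langle\lambda_i^{t-1},x\rangle+\frac\rho2\|x-x_0^t\|^2\Big\},$$
$$\lambda_i^t=\lambda_i^{t-1}+\rho(x_0^t-x_i^t),\qquad y_i^t=x_i^t-\lambda_i^t/\rho,$$
and perturbs $y_i^t$ by (1). The other clients keep their variables.
   - The PS updates $\tilde y^t$ from (2).
3. Output $\bar x_0=\frac1T\sum_{t=1}^Tx_0^t$.

Clients accept only broadcasts that lie in $\mathcal X$.

### B. Privacy Analysis

Fix neighbors that differ at client $i$. For a given view, let $g_t$ be the difference between the two values of $y_i^t$ computed along that same view. We call $g$ the *sensitivity path*. It includes all differences accumulated in the client's unpublished state, and it jumps only when $i$ is active.

**Definition 2** (Energy). A *sharing* of a path $g$ is an array $(h_j^t)_{j\in\mathcal H}$ such that
$$h_j^0=0,\qquad h_j^t=h_j^{t-1}\ \text{ for } j\notin\mathcal S_t,\qquad \sum_{j\in\mathcal H}h_j^t=g_t.$$
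The *energy* of $g$ is
$$\mathcal E(g)=\min_{\text{sharings }h}\ \sum_{t=1}^T\sum_{j\in\mathcal S_t\cap\mathcal H}\|h_j^t\|^2.\tag{3}$$

**Theorem 1.** Fix any schedule, any protocol of the form (1)–(2), and two neighbors.

(a) If $\mathcal E(g)\le\mu^2\sigma^2$ for every view, the two views satisfy the condition in Definition 1.

(b) If $g$ does not depend on the view, the smallest valid $\mu$ is exactly $\sqrt{\mathcal E(g)}/\sigma$.

(c) In general, the KL divergence between the views equals $\mathbb E[\mathcal E(g)]/(2\sigma^2)$, with the expectation taken under the first input.

*Proof:* See Appendix A.

**Remark 1** (Electrical network). Take nodes $1,\dots,T$ and a ground node. For each honest upload, place a unit resistor between the round that creates it and the round that replaces it, or the ground if it is never replaced. A sharing is precisely a flow that injects current $\dot g_t$ at node $t$. By Thomson's principle [23], (3) is the power dissipated by the electrical flow. In particular, a unit difference that lasts from round $s$ until round $t$ costs the effective resistance between $s$ and $t$. The varying noise levels $\sigma_{j,t}$ of [1] correspond to resistances $\sigma^2/\sigma_{j,t}^2$, with the same proof.

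### C. Total Privacy Loss under PCP

We now evaluate the energy for a random schedule.

**Theorem 2.** Suppose Assumption 2 holds.

(a) Let $\mathcal H=[N]$. If $g$ is a random path and each $\mathcal S_t$ is independent of $(\mathcal S_s,g_s)_{s<t}$, then
$$\sqrt{\mathbb E\,\mathcal E(g)}\le\sqrt{\frac pN\,\mathbb E\|g\|^2}+\frac{1-p}{\sqrt K-1}\sqrt{\mathbb E\|\dot g\|^2}.\tag{4}$$
If $g$ is deterministic and $g_1=0$, then
$$\mathbb E\,\mathcal E(g)\ge\frac1{2-p}\Big(\frac pN\|g\|^2+\frac{1-p}K\|\dot g\|^2\Big).\tag{5}$$

(b) Let $|\mathcal H|\ge\max\{2,N/2\}$, $0<\delta\le1/2$ and $\ell=\ln(NT/\delta)$. With probability at least $1-\delta$ over the schedule, the following holds for all $i\in\mathcal H$. Client $i$ is active at most $3pT+34\ell$ times, and every path that jumps only when $i$ is active satisfies
$$\max\Big\{\frac{p\|g\|^2}{17\ell N},\ \frac{\|\dot g\|^2}{4K}\Big\}\le\mathcal E(g)\le\frac{8p}N\|g\|^2+\frac{c_0\ell^3}K\|\dot g\|^2.\tag{6}$$

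*Proof:* See Appendix B.

**Remark 2** (Impact of PCP). Suppose each upload of a client differs by a unit vector between the two inputs, and ignore logarithms. Without a cache, its $pT$ uploads cost $\mu^2\sigma^2\approx pT/K$. With a cache, a difference that alternates in sign has the same order of cost. A constant difference costs only $pT/N+1/K$. For large $T$ this is smaller by the factor $p$, the gain usually obtained from secret sampling.

**Remark 3** (Impact of mixing). If the cohorts are fixed disjoint groups of honest clients, (3) gives $\mathcal E(g)=\frac1K\sum_{t:\,i\in\mathcal S_t}\|g_t\|^2$, and the cache gains nothing. This is always the case for $K=1$. Hence the condition $K\ge2$ is necessary.

To benefit from (6), the sensitivity path must move slowly. The subgradients of a non-smooth loss can jump at every step, but the dual variables move slowly on average when $\rho$ is small.

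**Lemma 1.** Suppose Assumption 1 holds. Let a client in Algorithm 1 receive any broadcasts $z_1,\dots,z_n\in\mathcal X$ at its $n$ participations, with $\sum_{k\ge2}\|z_k-z_{k-1}\|\le V$. Then
$$\rho\|g_t\|\le6G,\qquad \rho^2\|\dot g\|^2\le36\big(2G^2+\min\{n\rho^2D^2,\ 2\rho GV\}\big).$$

*Proof:* See Appendix C.

## IV. Convergence Analysis

The cached noise is correlated with the current broadcast. The next theorem shows that it still averages out over clients and rounds.

**Theorem 3.** Suppose Assumptions 1 and 2 hold and all parties follow Algorithm 1. Let
$$B_\tau=\frac{D^2+G^2/\rho^2}p+\tau D^2+\frac{20Td\sigma^2}{K\tau}.$$
Then
$$\mathbb EF(\bar x_0)-F^\star\le\frac{11\rho B_\tau}T,\qquad \sum_{t=1}^T\mathbb E\|x_0^t-x_0^{t-1}\|^2\le\frac{19pB_\tau}\tau.\tag{7}$$
In particular, the choice $\tau=\tau_0\triangleq(\sigma/D)\sqrt{20Td/K}$ gives
$$\mathbb EF(\bar x_0)-F^\star\le\frac{11(\rho D^2+G^2/\rho)}{pT}+99\rho\sigma D\sqrt{\frac d{KT}}.\tag{8}$$

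*Proof:* See Appendix D.

Combining the two analyses gives the main result.

**Theorem 4.** Suppose Assumptions 1 and 2 hold, and let $\mathcal H,\delta,\ell$ be as in Theorem 2(b). Set
$$\sigma=\frac{c_1G}{\rho\mu}\sqrt{\frac{pT}N}.$$
In each case below, with probability at least $1-\delta$ the schedule is one for which the protocol is $\mu$-GDP. The risk bounds hold when all parties follow the protocol.

(a) Let $T\ge\ell^3/p^2$, $\rho=(G/D)\sqrt{p/\ell^3}$ and $\tau=\tau_0$. Then
$$\mathbb EF(\bar x_0)-F^\star\le c_2GD\Big(\frac{\sqrt d}{N\mu}+\frac{\ell^{3/2}}{p^{3/2}T}\Big).\tag{9}$$

(b) Let $T\ge610\,\ell^6/p^3$, $\rho=G/D$ and $\tau=\tau_0+1/p$. Add one rule: once the path of broadcasts received by a client has length greater than $p^2TD/\ell^3$, that client freezes $y_i$ and only renews its noise. Then, with probability at least $3/4$,
$$F(\bar x_0)-F^\star\le c_2GD\Big(\frac{\sqrt d}{N\mu}+\frac1{pT}\Big).\tag{10}$$

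*Proof:* See Appendix E.

**Remark 4** (Impact of DP). Including the draw of the schedule, the protocol is $(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\,2\delta)$-DP. The privacy term in (9) depends on neither $K$ nor $T$. Smaller cohorts therefore cost rounds, but not final accuracy. In (10), the optimization term also matches the noiseless bound in (8).

## V. Comparison with Fresh Noise and a Trusted Curator

A *fresh-noise protocol* runs for any finite number of rounds. In round $t$, the PS uses its past view and public randomness to choose a cohort of size at most $K$, a noise level $s_t>0$, and maps $m_{i,t}$. It then observes
$$\sum_{i\in\mathcal S_t}m_{i,t}(F_i)+\mathcal N(0,s_t^2I),$$
with noise independent across rounds. This class allows arbitrary deterministic local training and local state, including dual variables and control variates.

**Theorem 5.** Let $2\le K\le N$ and $18K\mu^2\le d\le NK\mu^2$, and let $\mathcal X$ be a ball of diameter $D$. Over linear $G$-Lipschitz losses, the worst-case expected excess risk is at least

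(a) $GD\sqrt d/(32\sqrt{NK}\mu)$ for every $\mu$-GDP fresh-noise protocol;

(b) $GD\sqrt d/(96N\mu)$ for every $\mu$-GDP algorithm.

*Proof:* See Appendix F.

Part (b) is the known central lower bound [3], restated for GDP. It shows that the privacy term in (9) is optimal. Part (a) shows that, in this range, no tuning of a fresh-noise method can recover the factor $\sqrt{N/K}$.

## VI. Conclusion

We have determined the privacy of the cached averages used by FedSPD-DP. Their privacy loss is an electrical energy, and random cohorts make this energy small for slowly changing uploads. As a result, a damped primal-dual method reaches trusted-curator accuracy using secure sums over publicly known pairs.

The learning guarantee assumes exact local solves, ideal real-valued aggregation, and a schedule that the PS can see but cannot choose. We have not optimized the constants, and we do not claim that the number of rounds is optimal.

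## Appendix A: Proof of Theorem 1

We use causal whitening as in [16], followed by adaptive Gaussian composition [17], whose short proof we include.

Condition on everything known to the colluding clients apart from the sums. The view is then equivalent to $o_t=\sum_{j\in\mathcal H}\tilde y_j^t$ for $t\le T$. Delete the rounds with no honest participant, since neither $o_t$ nor $g_t$ changes in them.

Let $A_{te}=1$ if the honest upload $e$ is in the cache after round $t$, and let $A_{te}=0$ otherwise. Each round creates an upload absent from all earlier rows, so $A$ has full row rank. In each coordinate, the noise in $o$ has covariance $\sigma^2\Sigma$, where $\Sigma=AA^\top=LL^\top$ and $L$ is invertible and lower triangular. Sharings are the solutions of $Ah=g$. The least-norm formula therefore gives
$$\mathcal E(g)=\|L^{-1}g\|^2.\tag{11}$$

The sequence $L^{-1}o/\sigma$ carries the same information as $o$ at each time. Its $t$-th term is a function of the past plus an independent standard Gaussian $\zeta_t$. The two inputs give conditional means that differ by $a_t=(L^{-1}g)_t/\sigma$, which is determined by the past. Part (b) is now the testing problem for a Gaussian shift, and part (c) is the chain rule for KL divergence.

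For (a), append one scalar observation with unit noise. Give it mean $(\mu^2-\sum_t\|a_t\|^2)^{1/2}$ under the first input and mean $0$ under the second. This can only make testing easier, and it makes $\sum_t\|a_t\|^2=\mu^2$ identically.

Under the second input, the log-likelihood ratio is $M-\mu^2/2$, where $M=\sum_t\langle a_t,\zeta_t\rangle$. Successive conditioning gives $\mathbb E\exp(sM-s^2\mu^2/2)=1$ for every real $s$. Thus $M\sim\mathcal N(0,\mu^2)$, and the Neyman–Pearson lemma proves (a). ∎

## Appendix B: Proof of Theorem 2

### A. A sharing built from gossip

Let $n=|\mathcal H|$ and $\mathcal S_t'=\mathcal S_t\cap\mathcal H$. In round $t$, let the members of $\mathcal S_t'$ pool their shares, add $\dot g_t$, and split the total equally. This defines a sharing. It is randomized gossip [18], run only in the analysis.

Let $W_t$ average the coordinates in $\mathcal S_t'$ and fix the others. It is a doubly stochastic orthogonal projection. By symmetry, $\mathbb EW_t$ acts on zero-sum vectors as a scalar $1-\chi$. Taking traces gives $(n-1)\chi=\mathbb E(|\mathcal S_t'|-1)_+$. Hence, for a fixed zero-sum vector $v$,
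$$\mathbb E\|W_tv\|^2=(1-\chi)\|v\|^2.\tag{12}$$
If $n=N$, then $\chi=(K-1)/(N-1)$. If $n\ge N/2$, the inequality $(k-1)_+\ge k(k-1)/K$ for integers $0\le k\le K$ gives
$$\chi\ge\frac{n(K-1)}{N(N-1)}\ge\frac p4.$$

### B. Proof of part (a)

If $K=N$, the shares are $g_t/N$ and (4) is immediate, so let $K<N$. Write $h_j^t=g_t/N+v_j^t$, and let $m_t$ be the mean of $v_j^{t-1}$ over $j\in\mathcal S_t$. The new share of an active client is
$$\frac{g_t}N+m_t+\frac{1-p}K\dot g_t.\tag{13}$$
Expanding the square gives
$$\|v^t\|^2=\|W_tv^{t-1}\|^2+2\langle m_t,\dot g_t\rangle+\frac{1-p}K\|\dot g_t\|^2.\tag{14}$$
Since $v^{t-1}$ has zero sum and is independent of $\mathcal S_t$, the variance formula for sampling without replacement gives
$$\mathbb E\|m_t\|^2=\frac{1-p}{K(N-1)}\mathbb E\|v^{t-1}\|^2.$$

Put $a=\frac K{1-p}(\sum_t\mathbb E\|m_t\|^2)^{1/2}$ and $q=(\mathbb E\|\dot g\|^2)^{1/2}$. Sum the expectation of (14) over $t$, and use (12) and the Cauchy–Schwarz inequality. This yields $(K-1)a^2\le2aq+q^2$, so $a\le q/(\sqrt K-1)$. By (13) and the triangle inequality,
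$$\sqrt{\mathbb E\,\mathcal E(g)}\le\frac{\sqrt K}N\sqrt{\mathbb E\|g\|^2}+\frac{1-p}{\sqrt K}(a+q),$$
which proves (4).

For (5), give every client an extra upload at time $0$. This adds a positive semidefinite matrix to $\Sigma$, and the resulting matrix has mean $\bar\Sigma_{st}=Nr^{|s-t|}$ with $r=1-p$. Matrix inversion is convex and reverses the semidefinite order. By (11), the standard inverse of this autoregressive covariance, and $g_1=0$,
$$\mathbb E\,\mathcal E(g)\ge\frac1{N(1-r^2)}\sum_{t\ge2}\|g_t-rg_{t-1}\|^2.$$
Now sum the identity $\|g_t-rg_{t-1}\|^2=r\|\dot g_t\|^2+p\|g_t\|^2-rp\|g_{t-1}\|^2$ to obtain (5).

### C. Proof of part (b)

Extend the random schedule beyond $T$. Let $m=\lceil16\ell/p\rceil$, so that $16\ell\le pm\le17\ell$. For $i\in\mathcal H$ define the probability vectors
$$\theta^{s,t}=W_t\cdots W_se_i,\qquad \theta^{s,s-1}=e_i.$$
For each $i\in\mathcal H$ and $s\le T$, consider the following events on the window $I_s=\{s,\dots,s+m-1\}$:

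1. $\|\theta^{s,s+m-1}-\mathbf 1/n\|^2\le1/(KT^2)$.
2. Client $i$ is active at most $34\ell$ times in $I_s$.
3. $\sum_{t\in I_s}\sum_{j\in\mathcal S_t'}\theta_j^{s,t}\le34\ell$.
4. If $i\in\mathcal S_s$, then $|\mathcal S_s'|\ge K/(32\ell)$.
5. Client $i$ is active at least once in $I_s$.

By (12) and Markov's inequality, event 1 fails with probability at most $KT^2e^{-4\ell}$.

Averaging preserves the mass on $\mathcal S_t'$. Events 2 and 3 therefore both concern a sum of $m$ adapted variables in $[0,1]$ with conditional mean $p$. The exponential moment of such a sum is at most $e^{(e-1)pm}\le e^{30\ell}$. Each event thus fails with probability at most $e^{-4\ell}$.

Event 4 is automatic if $K\le32\ell$. Otherwise, Hoeffding's inequality gives $\Pr(|\mathcal S_s'|\le K/4)\le e^{-K/8}\le e^{-4\ell}$. Event 5 fails with probability at most $e^{-pm}\le e^{-4\ell}$. The total failure probability is at most $NT(KT^2+4)e^{-4\ell}\le\delta$.

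Assume that all these events hold. Event 2 bounds the number of participations by $34\ell\lceil T/m\rceil\le3pT+34\ell$. If $g$ jumps only when $i$ is active, the gossip sharing equals
$$h^t=\frac{\mathbf 1}n\,g_{t-m}+\sum_{t-m<s\le t}\theta^{s,t}\dot g_s+\sum_{s\le t-m}\Big(\theta^{s,t}-\frac{\mathbf 1}n\Big)\dot g_s.$$
We bound the quadratic cost in (3) for each of the three terms.

- The first costs at most $K\|g\|^2/n^2\le4p\|g\|^2/N$.
- The second has at most $34\ell$ nonzero summands. For each of them, event 4 gives $\|\theta^{s,t}\|_\infty\le32\ell/K$. By Cauchy–Schwarz and event 3, its cost is at most $(34\ell)^2(32\ell/K)\|\dot g\|^2$.
- The norm $\|\theta^{s,t}-\mathbf 1/n\|$ is nonincreasing in $t$. By Cauchy–Schwarz and event 1, the third costs at most $\|\dot g\|^2/K$.

The triangle inequality gives the upper bound in (6).

For the lower bounds, take a sharing that attains (3). By event 5, each upload stays in the cache for at most $m$ rounds. Summing $\|g_t\|^2\le N\sum_j\|h_j^t\|^2$ over $t$ gives $\|g\|^2\le Nm\,\mathcal E(g)$. Moreover,
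$$\|\dot g_t\|^2\le2K\sum_{j\in\mathcal S_t'}\big(\|h_j^t\|^2+\|h_j^{t-1}\|^2\big).$$
When this is summed over $t$, each upload appears at most twice. Hence $\|\dot g\|^2\le4K\mathcal E(g)$. ∎

## Appendix C: Proof of Lemma 1

Index the client's variables by participation number, write $f$ for its loss, and translate so that $z_1=0$. Let $w_k=\lambda_k-\lambda_{k-1}=\rho(z_k-x_k)$. Local optimality gives $\lambda_k\in\partial f(x_k)$, so $\|\lambda_k\|\le G$. It also gives $x_k\in\partial f^*(\lambda_k)$, where $f^*$ is the convex conjugate. Thus, for $k\ge2$,
$$f^*(\lambda_k)-f^*(\lambda_{k-1})\le\langle x_k,w_k\rangle=\langle z_k,w_k\rangle-\|w_k\|^2/\rho.$$
We have $f^*\ge-f(0)$. Since $x_1=-\lambda_1/\rho$, we also have
$$f^*(\lambda_1)\le-f(0)+\big(G\|\lambda_1\|-\|\lambda_1\|^2\big)/\rho.$$
Summing over $k$ gives
$$\sum_{k=1}^n\|w_k\|^2\le G^2+\rho\sum_{k=2}^n\langle z_k,w_k\rangle.$$

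The last sum can be bounded in two ways. First, $\rho\langle z_k,w_k\rangle\le\frac12\rho^2D^2+\frac12\|w_k\|^2$. Second, summation by parts gives
$$\sum_{k\ge2}\langle z_k,w_k\rangle=\sum_{k\ge2}\langle z_k-z_{k-1},\lambda_n-\lambda_{k-1}\rangle\le2GV.$$
Therefore
$$\sum_k\|w_k\|^2\le2G^2+\min\{n\rho^2D^2,\ 2\rho GV\}.\tag{15}$$

The upload is $y_k=z_k-(2\lambda_k-\lambda_{k-1})/\rho$, and $z_k$ is common to both inputs. Hence $\rho\|g_t\|\le6G$. The jumps of $\rho g$ are the differences of $-(2w_k-w_{k-1})$ between the two inputs, with $w_0=0$. The triangle inequality and (15) complete the proof. ∎

## Appendix D: Proof of Theorem 3

### A. Preliminaries

Translate so that $0$ is a minimizer. Write $z_t=x_0^t$ and $u_i^t=\lambda_i^t/\rho$, and let $\operatorname{avg}$ denote the mean over clients. Choose $\rho u_i^\star\in\partial F_i(0)$ such that $\langle\operatorname{avg}u_i^\star,z\rangle\ge0$ on $\mathcal X$. All $u_i^t$ and $u_i^\star$ have norm at most $G/\rho$.

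Let $\xi^t=\operatorname{avg}\xi_i^t$ be the mean cached noise, with $\xi^0=0$. Then
$$\mathbb E\|\xi^t\|^2\le\nu^2\triangleq d\sigma^2/N,\qquad \mathbb E[\xi^t\mid\text{rounds before }t]=(1-p)\xi^{t-1}.\tag{16}$$

Following [1], let $\hat x_i^t$ and $\hat u_i^t$ be the values that client $i$ would compute if it were active in round $t$. Put $r_i^t=z_t-\hat x_i^t=\hat u_i^t-u_i^{t-1}$, and define
$$\Psi_t=\operatorname{avg}\Big[\frac{F_i(\hat x_i^t)-F_i(0)}\rho+\langle u_i^\star,r_i^t\rangle\Big]\ge0,$$
$$\Phi_t=\tfrac12\operatorname{avg}\big(\|x_i^t\|^2+\|u_i^t-u_i^\star\|^2\big).$$
Let $\hat\Phi_t$ be $\Phi_t$ evaluated at the hatted variables. Finally, set
$$\Gamma=\frac{D^2+G^2/\rho^2}{2p},\qquad Z=\sum_t\mathbb E\|z_t-z_{t-1}\|^2,\qquad U=\sum_t\mathbb E\operatorname{avg}\|r_i^t\|^2,$$
$$B=\Gamma+\frac{\tau D^2}2+\frac{\nu\sqrt{TZ}}p.$$

### B. One-round inequality

The projection step gives, for every $x\in\mathcal X$,
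$$\big\langle z_t-\operatorname{avg}(x_i^{t-1}-u_i^{t-1})-\xi^{t-1}+\tau(z_t-z_{t-1}),\ z_t-x\big\rangle\le0.\tag{17}$$
Since $\rho\hat u_i^t\in\partial F_i(\hat x_i^t)$, convexity gives
$$\Psi_t\le\operatorname{avg}\big[\langle\hat u_i^t,z_t\rangle-\langle\hat u_i^t-u_i^\star,r_i^t\rangle\big].$$
By (17) with $x=0$,
$$\operatorname{avg}\langle\hat u_i^t,z_t\rangle\le\operatorname{avg}\langle x_i^{t-1}-\hat x_i^t,z_t\rangle+\langle\xi^{t-1},z_t\rangle+\frac\tau2\big(\|z_{t-1}\|^2-\|z_t\|^2\big).$$
Combine these inequalities and write the inner products as differences of squares. The terms $\|r_i^t\|^2$ cancel, leaving
$$\Psi_t+\tfrac12\operatorname{avg}\|x_i^{t-1}-z_t\|^2\le\Phi_{t-1}-\hat\Phi_t+\frac\tau2\big(\|z_{t-1}\|^2-\|z_t\|^2\big)+\langle\xi^{t-1},z_t\rangle.\tag{18}$$

Uniform sampling gives $\mathbb E[\Phi_{t-1}-\hat\Phi_t]=\mathbb E[\Phi_{t-1}-\Phi_t]/p$. Let $b_t=\mathbb E\langle\xi^{t-1},z_t\rangle$. Then $b_1=0$, and (16) gives
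$$b_t=(1-p)b_{t-1}+\mathbb E\langle\xi^{t-1},z_t-z_{t-1}\rangle.$$
Hence $\sum_tb_t\le\nu\sqrt{TZ}/p$. Summing (18) yields
$$\sum_t\mathbb E\Psi_t+\tfrac12\sum_t\mathbb E\operatorname{avg}\|x_i^{t-1}-z_t\|^2\le B.\tag{19}$$

If client $i$ has been active before round $t$, monotonicity of $\partial F_i$ gives $\langle r_i^t,\hat x_i^t-x_i^{t-1}\rangle\ge0$. Hence $\|r_i^t\|\le\|z_t-x_i^{t-1}\|$. The remaining case has probability $(1-p)^{t-1}$, and in it $\|r_i^t\|\le G/\rho$. Thus
$$U\le2B+\frac{G^2}{p\rho^2}\le4B.\tag{20}$$

### C. Movement of the broadcasts

Consider the scaled augmented Lagrangian
$$\mathcal L=\operatorname{avg}\big[F_i(x_i)/\rho+\langle u_i,z-x_i\rangle+\tfrac12\|z-x_i\|^2\big].$$
It starts at $F(z_0)/\rho$ and is always at least $F(z)/\rho-2G^2/\rho^2$. Its total decrease is therefore at most $GD/\rho+2G^2/\rho^2\le5p\Gamma$.

By convexity in $z$ and (17) with $x=z_{t-1}$, a server step changes $\mathcal L$ by at most
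$$-\frac\tau2\|z_t-z_{t-1}\|^2+\frac{\|\xi^{t-1}\|^2}{2\tau}.$$
A local minimization does not increase $\mathcal L$, and a dual update increases it by $\|r_i^t\|^2/N$. Summing and using (20), we obtain
$$\frac\tau2Z\le5p\Gamma+pU+\frac{T\nu^2}{2\tau}\le9pB+\frac{T\nu^2}{2\tau}.$$

Let $M=T\nu^2/(p\tau)$. Then $Z\le p(18B+M)/\tau$, and so
$$\frac{\nu\sqrt{TZ}}p\le\sqrt{18BM}+M\le\frac B2+10M.$$
It follows that $B\le2\Gamma+\tau D^2+20M=B_\tau$ and $Z\le19pB_\tau/\tau$.

### D. Completing the proof

Convexity and the Lipschitz bound give
$$T\big(F(\bar x_0)-F^\star\big)\le\rho\sum_t\Psi_t+2G\operatorname{avg}\Big\|\sum_tr_i^t\Big\|.$$
Moreover,
$$\sum_tr_i^t=\frac{u_i^T}p+\sum_t\Big(1-\frac{\mathbb 1\{i\in\mathcal S_t\}}p\Big)r_i^t,$$
where the last sum is a martingale. The expected average norm is therefore at most $G/(p\rho)+\sqrt{U/p}$. By (19), (20) and $G^2/p\le2\rho^2B$,
$$T\big(\mathbb EF(\bar x_0)-F^\star\big)\le(1+4+4\sqrt2)\rho B\le11\rho B_\tau.$$
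This proves (7), and substituting $\tau_0$ gives (8). ∎

## Appendix E: Proof of Theorem 4

Take a schedule for which Theorem 2(b) holds. In case (a), each honest client is active at most $37pT$ times. In case (b), the freezing time depends only on the broadcasts, and $g$ is constant afterwards. Lemma 1 then applies with $V=p^2TD/\ell^3$. In both cases, for every view,
$$\rho^2\|g\|^2\le36G^2T,\qquad \rho^2\|\dot g\|^2\le36\cdot39\,G^2p^2T/\ell^3.$$
By (6), $\rho^2\mathcal E(g)\le c_1^2G^2pT/N$ with $c_1^2=288+1404c_0$. Thus $\mathcal E(g)\le\mu^2\sigma^2$, and Theorem 1(a) proves privacy.

Substituting the parameters of case (a) into (8) gives (9).

For case (b), first run the algorithm without the freezing rule. Here $B_\tau\le4\tau D^2$, so (7) gives
$$\mathbb EF(\bar x_0)-F^\star\le44GD\Big(\frac{c_1\sqrt{20d}}{N\mu}+\frac1{pT}\Big),\qquad Z\le76pD^2.$$
The risk exceeds eight times this bound with probability at most $1/8$. The length of the whole broadcast path exceeds $V$ with probability at most
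$$\frac{TZ}{V^2}\le\frac{76\ell^6}{p^3T}<\frac18.$$
Outside the latter event no client freezes, so the two runs coincide. This proves (10). ∎

## Appendix F: Proof of Theorem 5

We combine the fingerprinting identity [22] with an information bound of the kind used for local privacy [21].

Center $\mathcal X$ at $0$. For $\beta\in(0,1]$, draw $\theta$ uniformly from $[-\beta,\beta]^d$. Given $\theta$, draw $X_1,\dots,X_N\in\{\pm1\}^d$ independently, with independent coordinates and mean $\theta$. Set $F_i(x)=-G\langle X_i,x\rangle/\sqrt d$, $\bar X=\operatorname{avg}X_i$ and $R=\sum_i(X_i-\theta)$.

Let the output $\hat x\in\mathcal X$ be a function of an observation $Y$. Its excess risk is
$$\frac G{\sqrt d}\Big(\frac D2\|\bar X\|-\langle\hat x,\bar X\rangle\Big),$$
and Jensen's inequality gives $\mathbb E\|\bar X\|\ge\mathbb E\|\theta\|\ge\beta\sqrt d/2$.

The score for the parameter $\theta_c$ is $R_c/(1-\theta_c^2)$. Integration by parts therefore gives
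$$\mathbb E[\theta_c\hat x_c]=\mathbb E[w_c\hat x_cR_c],\qquad w_c=\frac{\beta^2-\theta_c^2}{2(1-\theta_c^2)}\in\Big[0,\frac{\beta^2}2\Big].$$
Let $M_i=\mathbb E[X_i-\theta\mid Y,\theta]$. Since $\bar X=\theta+R/N$, the expected excess risk is at least
$$\frac{GD}2\Big[\frac\beta2-\Big(\frac{\beta^2}2+\frac1N\Big)\frac{\mathbb E\|\sum_iM_i\|}{\sqrt d}\Big].\tag{21}$$

Given $\theta$, the vector $X_i-\theta$ is 1-sub-Gaussian. The variational formula for KL divergence then gives
$$\mathbb E\|M_i\|^2\le2I(X_i;Y\mid\theta)\le2I(X_i;Y\mid\theta,X_{-i})\le2\kappa,\tag{22}$$
where $\kappa$ bounds the KL divergence between the laws of $Y$ on neighboring inputs.

*(a)* Let $Y$ be a finer transcript, including the public randomness. In it, each $i\in\mathcal S_t$ publishes $m_{i,t}(F_i)+\mathcal N(0,s_t^2I/|\mathcal S_t|)$, and the PS uses only the sums. By the chain rule, each round's contribution to the KL divergence is multiplied by $|\mathcal S_t|\le K$. We may therefore take $\kappa=K\mu^2/2$.

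Reveal the messages one at a time. Given $\theta$, the posterior of $(X_i)$ remains a product, and each message changes only its sender's posterior mean. These martingales are orthogonal, so (22) gives
$$\mathbb E\Big\|\sum_iM_i\Big\|^2=\sum_i\mathbb E\|M_i\|^2\le NK\mu^2.$$
Put $b=\sqrt d/(\sqrt{NK}\mu)\le1$ and $\beta=b/2$. The bracket in (21) is at least $b/8-bK\mu^2/d\ge b/16$, which proves (a).

*(b)* Take $Y=\hat x$ and $\kappa=\mu^2/2$, so that $\mathbb E\|\sum_iM_i\|\le N\mu$. If $N\le\sqrt d/(6\mu)$, then (21) with $\beta=1$ is at least $GD/8$. In general, apply this to $N_0=\lfloor\sqrt d/(6\mu)\rfloor$ clients and give the others zero loss. The assumptions ensure $1\le N_0\le N$ and $N_0\ge\sqrt d/(12\mu)$. The risk is at least $GDN_0/(8N)$, which proves (b). ∎
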